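# Limits of Logical Causal Discovery with One or a Few Selection Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The LoCI algorithm of Claassen and Heskes recovers a partial ancestral graph from short logical statements about causal relations. It allows any number of selection variables. We ask whether such a logic can be complete when there are at most $k$ of them, for a fixed $k\ge1$, in acyclic faithful systems with unrestricted hidden variables. We find three obstacles, even when the observed independencies are those of an ordinary DAG. The possible sets of causes of a variable, among given candidates, can form any nonempty upward closed family. No finite system of recursive first-order rules on the unordered variables is sound and complete, with no complexity assumption needed. Deciding whether an invariant arc is causal is coNP-complete. For these models on $n\ge3$ variables, a causal relation that can be explained away at all can be explained away with $n-3$ selection variables. This bound is exact, and the least number needed is NP-hard to approximate within $n^{1-\varepsilon}$.

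## 1 Introduction

Claassen and Heskes (2011) showed that constraint-based causal discovery can be done in a very small logic. A minimal independence gives a statement
$$Z\Rightarrow X\ \vee\ Z\Rightarrow Y\ \vee\ Z\Rightarrow\mathbf S,$$
where $\mathbf S$ is the set of selection variables. Their LoCI algorithm combines statements of this shape with absences of causal relations. It never needs a longer disjunction, and it finds every invariant mark of the partial ancestral graph (PAG). They suggest that further assumptions are easy to add, and give absence of selection bias as an example.

The next assumption one would try is that there is at most *one* selection variable. This is a common way to model a biased sample (Cooper, 1995; Bareinboim and Pearl, 2012). Under faithfulness it is informative: in a five-variable example below, it identifies a causal relation that is otherwise unidentifiable. Can a few more rules capture what it implies?

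We prove that they cannot, for this or any other fixed bound $k\ge1$. Our main construction turns a Boolean circuit into an ordinary DAG. Every assignment to the circuit gives another explanation of the same independencies, with one selection variable. Conversely, every explanation with at most $k$ selection variables encodes an assignment, however many hidden variables it uses. This yields arbitrary monotone causal information (Theorem 1), an unconditional lower bound for first-order rule systems (Theorem 2), and computational hardness (Theorem 3).

**Related work**

The FCI algorithm (Spirtes et al., 1999), its completion by Zhang (2008), and the local methods of Versteeg et al. (2022) do not exploit a bound on the number of selection variables. Armen and Evans (2018) study constraints other than independencies that arise under selection, including selection on a single node. We use independencies only.

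The closest lower bound is due to Wang and Zhou (2026), who prove that completing a PAG with one known arrowhead is NP-hard. They also show that knowledge at a fixed number of nodes is tractable for bounded degree. In our problem no edge mark is supplied, and a second version of our construction is hard at bounded degree.

We borrow the view of a DAG as an ordered covering by cliques from Verma and Pearl (1993), who proved that recognizing moral graphs is NP-complete. Recognition is not the difficulty here, since each of our instances comes with an admissible explanation. We also use Y-structures (Mani et al., 2006), the protection of a circuit by redundant copies (von Neumann, 1956), and the undefinability of 3-colourability (Dawar, 1998).

Section 2 fixes notation. Section 3 describes what a selection variable can explain. Section 4 gives the construction, and Section 5 derives the lower bounds. Proofs are in the Appendix.

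## 2 Background

### 2.1 Causal DAGs and moral graphs

A *causal DAG* has observed nodes $\mathbf O$, hidden nodes, and childless selection nodes $\mathbf S$. We put $n=|\mathbf O|$. The DAG is *ordinary* if all its nodes are observed. We write $a\Rightarrow b$ if there is a directed path from $a$ to $b$, and $a\Rightarrow\mathbf S$ if there is one to some selection node. The *family* $\mathrm{Fa}(v)$ consists of $v$ and its parents. The set $\mathrm{An}(\mathbf W)$ consists of $\mathbf W$ and its ancestors.

For observed nodes, $a\perp\!\!\!\perp b\mid\mathbf Z$ means that $\mathbf Z\cup\mathbf S$ d-separates $a$ and $b$. These statements form the *model* of the DAG. The *moral graph* $M(\mathbf W)$ is the undirected graph on $\mathrm{An}(\mathbf W\cup\mathbf S)$ obtained by making the family of each of these nodes complete. By Lauritzen et al. (1990),
$$a\perp\!\!\!\perp b\mid\mathbf Z\iff \mathbf Z\cup\mathbf S\text{ separates $a$ from $b$ in }M(\{a,b\}\cup\mathbf Z).\tag{1}$$

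Observed nodes are *adjacent*, written $a\sim b$, if no set separates them. This defines the *skeleton* of the model. Call a path *hidden* if all its interior nodes, if any, are hidden. Then
$$a\sim b\iff M(\{a,b\})\text{ has a hidden path from $a$ to $b$}.\tag{2}$$
Indeed, such a path survives in (1) for every $\mathbf Z$. If there is none, the other observed nodes of $M(\{a,b\})$ separate $a$ and $b$.

A node $w$ is a *collider node* of the model if there are nonadjacent $a,b$ with $a\sim w\sim b$ such that no set containing $w$ separates them.

An acyclic orientation of a graph is *perfect* if any two parents of a node are joined by an edge. A graph has one exactly when it is chordal. Any prescribed node can then be made an ancestor of the rest of its component (Tarjan and Yannakakis, 1984).

### 2.2 Explanations and causal logic

An *explanation* of a model is a causal DAG with exactly that model. It is a *$k$-explanation* if $|\mathbf S|\le k$. A statement is *$k$-identifiable* if it holds in every $k$-explanation. We only consider models that have a $k$-explanation.

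Requiring exactly the same independencies is the usual faithfulness assumption. Several selection nodes can always be merged into one inclusion indicator, but the merged DAG generally entails fewer independencies. Thus $k$ bounds the number of separate selection mechanisms.

The *maximal ancestral graph* (MAG) of an explanation has an edge for every pair $a\sim b$. The mark at $a$ is a tail if $a\Rightarrow b$ or $a\Rightarrow\mathbf S$, and an arrowhead otherwise. The PAG retains the marks common to all explanations and puts circles elsewhere. An edge $a\to b$ of the PAG is an *invariant arc*.

We use Lemma 2 of Claassen and Heskes (2011) in the following form.

**Lemma 1.** Let $a\not\sim b$, and let some explanation contain a two-edge path $a,w,b$ of observed nodes.

1. If $w$ is a noncollider on it, every explanation satisfies $w\Rightarrow a\vee w\Rightarrow b\vee w\Rightarrow\mathbf S$.
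2. If $w$ is a collider on it, every explanation satisfies $w\not\Rightarrow a\wedge w\not\Rightarrow b\wedge w\not\Rightarrow\mathbf S$.

## 3 Inference from a bound on selection

### 3.1 One clique per variable

**Lemma 2.** Let $\prec$ be a topological order of a causal DAG in which the selection nodes come last. There are sets $C(w)\subseteq\mathbf O$, one for each $w\in\mathbf O\cup\mathbf S$, such that:

1. every adjacent pair is contained in some $C(w)$;
2. if $w\in\mathbf O$ and $a\in C(w)\setminus\{w\}$, then $a\prec w$ and $a\sim w$;
3. $C(w)$ is a clique of the skeleton unless $w$ is a collider node.

We say that $w$ *covers* the pairs in $C(w)$. Each selection node supplies one clique, while hidden nodes supply no sets of their own.

**Example 1.** Take the ordinary DAG $X\to Z_j\to Y$, for $j=1,\dots,n-2$ and $n\ge4$. Its only collider node is $Y$. LoCI concludes $X\Rightarrow Y\vee X\Rightarrow\mathbf S$.

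Consider an explanation with $X\not\Rightarrow Y$, ordered so that $Y\prec X$. The pair $\{X,Z_j\}$ is covered by $X$, by $Z_j$, or by a selection node. Suppose it is covered by $Z_j$. Then $Y\prec Z_j$, so $Y$ cannot cover $\{Z_j,Y\}$. Nor can $Z_j$, whose clique contains $X$. So a selection node covers that pair.

Each $Z_j$ therefore lies in the clique of $X$ or of a selection node. The $Z_j$ are pairwise nonadjacent, so $|\mathbf S|\ge n-3$. In particular, $X\Rightarrow Y$ is 1-identifiable for $n=5$.

### 3.2 Explaining a relation away

The next lemma lets us build alternative explanations.

**Lemma 3.** Let two causal DAGs have the same observed and hidden nodes, and let $\mathbf V\subseteq\mathbf O$. They have the same model if the following hold, where each DAG uses its own $\mathbf S$.

1. In each DAG, all parents of nodes in $\mathbf V\cup\mathbf S$ lie in $\mathbf V$.
2. Every observed or hidden node outside $\mathbf V$ has the same parents in both.
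3. The same pairs of nodes of $\mathbf V$ lie in a family $\mathrm{Fa}(v)$ with $v\in\mathbf V\cup\mathbf S$.
4. In each DAG, any two parents of a node in $\mathbf V\setminus\mathrm{An}(\mathbf S)$ are joined by an edge or have a common child in $\mathrm{An}(\mathbf S)$.

For example, we may give a parentless observed node $w$ a selection child of its own in a DAG without selection nodes: take $\mathbf V=\{w\}$.

Let $\kappa(X,Y)$ be the least number of selection nodes in an explanation with $X\not\Rightarrow Y$, or $\infty$ if there is none. Then $X\Rightarrow Y$ is $k$-identifiable exactly when $\kappa(X,Y)>k$.

**Proposition 4.** Let a model on $n\ge3$ nodes have a 0-explanation. If some explanation satisfies $X\not\Rightarrow Y$ or $X\Rightarrow\mathbf S$, then $\kappa(X,Y)\le n-3$. The bound is attained for every $n\ge3$.

For these models, $n-3$ is thus the least bound on selection that never identifies an additional relation $X\Rightarrow Y$.

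## 4 Encoding circuits as causal information

### 4.1 The construction

The *signals* of a circuit are the literals $z,\neg z$ of its variables, followed by AND and OR gates. Each gate has one or more earlier signals as inputs. Some signals $f_1,\dots,f_m$ are outputs. The size $N$ counts signals, wires and outputs.

We describe gates by *implications*. An AND gate $\sigma$ has one implication, from all its inputs to $\sigma$. An OR gate $\sigma$ has one implication from each input to $\sigma$.

Fix $k\ge1$ and put $r=k+3$. The index $j$ ranges over $r$ *columns*. The DAG $\mathcal G$ has a single selection node $S$, no hidden nodes, and these observed nodes:

| Set | Nodes |
|---|---|
| $\mathbf K$ | $s_{z,j}$ for each variable $z$; $p_{\ell,j}$ for each literal $\ell$; $g_{\rho,j}$ for each implication $\rho$; $X_1,\dots,X_m$ |
| $\mathbf T$ | $t_{\sigma,j}$ for each signal $\sigma$; $q_{\ell,j}$ for each literal $\ell$ |
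| $\mathbf R$ | $o_1,\dots,o_m$ |
| $\mathbf P$ | $d_{\sigma,j}$ and $y_\sigma$ for each signal $\sigma$; $Y$ |

The *slot* $(\sigma,j)$ consists of $t_{\sigma,j}$ and, if $\sigma$ is a literal, $q_{\sigma,j}$. Let $\mathbf T_\sigma$ be the union of the slots of $\sigma$. The edges are as follows.

- For each literal $\ell$ of $z$, both $s_{z,j}$ and $p_{\ell,j}$ point to both $t_{\ell,j}$ and $q_{\ell,j}$. Also $t_{\ell,j}\to q_{\ell,j}$.
- For each implication $\rho$ with conclusion $\sigma$, there is an edge $g_{\rho,j}\to t_{\sigma,j}$.
- We say that $g_{\rho,j}$ *reads* the premises of $\rho$, and that $X_i$ *reads* $f_i$. A node that reads $\tau$ points to all of $t_{\tau,1},\dots,t_{\tau,r}$.
- Every node of $\mathbf T_\sigma$ points to every $d_{\sigma,j}$, and $d_{\sigma,j}\to y_\sigma$.
- $X_i\to o_i\to Y$ for each $i$.

There are two ways to finish.

- In the *dense* version, every $y_\sigma$ points to $Y$ and every node of $\mathbf K$ points to $S$. We put $\mathbf B=\varnothing$.
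- In the *sparse* version, the $y_\sigma$ form a directed chain ending in $Y$. Additional observed nodes $\mathbf B=\{b_\sigma\}$ form a directed chain ending in $S$. Every node of $\mathbf K$ with a child in $\mathbf T_\sigma$ points to $b_\sigma$.

Either version can be *contracted* by replacing each path $X_i\to o_i\to Y$ with an edge $X_i\to Y$. This gives the same model as declaring the $o_i$ hidden.

**Lemma 5.** In each version, contracted or not:

1. The skeleton neighbours of a node in $\mathbf T\cup\mathbf P$ are its parents and children in $\mathcal G$.
2. No node of $\mathbf K\cup\mathbf T$ is a collider node.
3. In every explanation, each node of $\mathbf P\setminus\{Y\}$ causes $Y$, and $X_i\Rightarrow Y\vee X_i\Rightarrow\mathbf S$. After contraction, $X_i\to Y$ is an invariant arc.

Moreover, the dense version has the model of an ordinary DAG, obtained by deleting $S$ and joining all nodes of $\mathbf K$ acyclically.

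The two familiar settings therefore ignore the circuit. Without selection, $X_i\Rightarrow Y$ is always identifiable. With unrestricted selection it never is in the dense version, by Proposition 4.

### 4.2 Explanations and assignments

To avoid $X_i\Rightarrow Y$, an explanation must cover the edges from $X_i$ into $\mathbf T$ using nodes that do not cause $Y$. Those nodes have edges into $\mathbf T$ too, so the demand passes down the circuit. It ends at the nodes $s_{z,j}$, each of which can serve only one of $z$ and $\neg z$.

**Lemma 6.** Let $\alpha$ be an assignment and $I\subseteq\{i:f_i(\alpha)=1\}$. The model of $\mathcal G$ has a 1-explanation in which $\{i:X_i\not\Rightarrow Y\}=I$. In the uncontracted versions it needs no hidden nodes.

**Lemma 7.** For every $k$-explanation of the model of $\mathcal G$ there is an assignment $\alpha$ such that $f_i(\alpha)=1$ whenever $X_i\not\Rightarrow Y$.

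Together these give our first result.

**Theorem 1.** Let $k\ge1$, and let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,m\}$ that is closed under supersets. There is an ordinary DAG with nodes $X_1,\dots,X_m,Y$, among others, such that the sets
$$\{i:X_i\Rightarrow Y\}$$
in the $k$-explanations of its model are exactly the members of $\mathcal F$. If $\mathcal F$ has a Boolean circuit of size $c$, then $O(k(m+c))$ nodes suffice.

**Example 2.** If $\mathcal F$ consists of all nonempty sets, then $X_1\Rightarrow Y\vee\dots\vee X_m\Rightarrow Y$ is $k$-identifiable, but no proper subdisjunction is. Another choice of $\mathcal F$ makes it identifiable that a majority of the $X_i$ cause $Y$, while every majority remains possible.

## 5 Lower bounds for complete inference

### 5.1 Rule systems

Long disjunctions alone do not exclude short rules for single causal relations. We therefore consider a general class of rules. They receive the following input relations on $\mathbf O$:

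- the edges and marks of the complete PAG;
- the triples $(w,a,b)$ such that $w$ belongs to some minimal set separating $a$ and $b$;
- all statements $w\not\Rightarrow a$ and $w\not\Rightarrow\mathbf S$ that hold in every explanation.

No ordering of the variables is supplied. A *rule system* is a finite set of rules of the form "if $\varphi(\bar x)$, add $R(\bar x)$". Here $R$ is a derived relation of any fixed arity, initially empty. The premise $\varphi$ is a first-order formula in the input and derived relations, with negation allowed. Rules are applied in parallel rounds until nothing changes. One derived relation, $\mathrm{Cause}(X,Y)$, is the output.

The substitute and reduce steps of LoCI have this form. So do recursive rules that follow arbitrarily long chains.

**Theorem 2.** For every $k\ge1$, no rule system outputs all $k$-identifiable relations $X\Rightarrow Y$ and only 1-identifiable ones. This holds even for models of ordinary DAGs, and even if only invariant arcs $X\to Y$ are queried.

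Since $k$-identifiable relations are 1-identifiable, no rule system is sound and complete for $k$-explanations.

### 5.2 Algorithms

**Theorem 3.** Fix $k\ge1$. Given a causal DAG with at most $k$ selection nodes, it is coNP-complete to decide whether $X\Rightarrow Y$ is $k$-identifiable in its model. Hardness holds for invariant arcs $X\to Y$ in each of two cases:

1. the given DAG is ordinary;
2. it has one selection node, no hidden nodes, and a skeleton of degree $O(k)$.

Under the exponential time hypothesis, neither case can be solved in time $2^{o(n)}$. Moreover, for each $\varepsilon>0$, it is NP-hard to distinguish $\kappa(X,Y)=1$ from $\kappa(X,Y)>n^{1-\varepsilon}$ for ordinary DAGs.

By Proposition 4, the exponent in the last statement cannot be raised to 1. In case 2 the PAG can be learned with polynomially many independence tests (Claassen et al., 2013), so the hardness lies in drawing causal conclusions from it.

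## 6 Discussion and conclusion

These results leave the completeness of LoCI for the PAG intact. They show that a logic of this kind cannot also make full use of a fixed positive bound on the number of selection variables. When that number is unrestricted, each edge out of an ancestor of $\mathbf S$ can be given its own selection mechanism. Under a bound, the alternative explanations compete for the same variables, and this competition can simulate any circuit.

Lemma 2 still gives sound additional inferences, as in Example 1, and $\kappa(X,Y)$ measures how well a causal conclusion resists selection bias. Our two hard cases are separate. We do not know whether the problem remains hard for DAGs that are both ordinary and of bounded degree.

## Appendix A. Proofs

**Lemma 1**

*Proof.* Take a minimal set $\mathbf Z$ separating $a$ and $b$. In the first case $w\in\mathbf Z$. In any explanation, (1) shows that $\mathbf Z\cap\mathrm{An}(\{a,b\}\cup\mathbf S)$ also separates them, so minimality gives the claim.

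In the second case $w\notin\mathbf Z$, and $\mathbf Z\cup\{w\}$ does not separate them. By (1), this is impossible in an explanation with $w\in\mathrm{An}(\{a,b\}\cup\mathbf S)$. □

**Lemma 2**

*Proof.* Let $C(w)$ consist of the observed nodes $a\preceq w$ that belong to $\mathrm{Fa}(w)$, or are joined to a hidden parent of $w$ by a hidden path in $M(\{a,w\})$. Item 2 follows from (2).

For item 3, take distinct $a,b\in C(w)$. Since $\mathrm{Fa}(w)$ is complete in $M(\{a,b,w\})$, that graph has a hidden path from $a$ to $b$. If $w\in\mathbf S\cup\{a,b\}$, the graph equals $M(\{a,b\})$, so $a\sim b$. Otherwise $a\sim w\sim b$, and by (1) no set containing $w$ separates $a$ and $b$. So $a\sim b$ unless $w$ is a collider node.

For item 1, let $a\sim b$ with $b\prec a$. Take a hidden path $a,z,\dots,b$ in $M(\{a,b\})$, where possibly $z=b$. Its first edge lies in $\mathrm{Fa}(c)$ for some $c\in\mathrm{An}(\{a,b\}\cup\mathbf S)$. If $c=a$, then $z$ is a parent of $a$, and $a,b\in C(a)$.

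Otherwise $a\to c$. Then $c$ comes after both $a$ and $b$, so $c\in\mathrm{An}(\mathbf S)$. Hence $a\in\mathrm{An}(\mathbf S)$ and $M(\{a,b\})=M(\{b\})$. Let $w$ be the first non-hidden node on a directed path from $c$ to $\mathbf S$, counting $c$ itself. Then $a,b\prec w$.

If $w=c$, then $a,z\in\mathrm{Fa}(w)$, which gives $a,b\in C(w)$. If $w\ne c$, the directed path leads from $c$ through hidden nodes to a hidden parent of $w$, inside $M(\varnothing)$. The node $a$ is joined to $c$ by an edge of $M(\varnothing)$. The node $b$ is joined to $c$ through $z$ by a hidden path of $M(\{b\})$. Again $a,b\in C(w)$. □

**Lemma 3**

*Proof.* Fix a query and put $\mathbf W=\{a,b\}\cup\mathbf Z$. In either DAG, add the missing nodes of $\mathbf V$ to $\mathrm{An}(\mathbf W\cup\mathbf S)$ in topological order. The set stays ancestral by condition 1.

By condition 4, the parents of each added node are already pairwise joined in the moral graph. That graph therefore gains only a node with a complete neighbourhood, which does not affect separation between existing nodes.

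Now delete $\mathbf S$. By conditions 1 and 2, the remaining nodes outside $\mathbf V$ and their families are the same for both DAGs. By condition 3, so are the other edges. Thus (1) gives the same answer. □

**Proposition 4**

*Proof.* Let $\mathcal D$ satisfy $X\not\Rightarrow Y$ or $X\Rightarrow\mathbf S$, and let $\mathbf A$ be its set of observed ancestors of $\mathbf S$.

*Removing selection.* The skeleton on $\mathbf A$ is chordal. Otherwise, take a chordless cycle of length at least four. Let $w$ be its last node in a topological order of a 0-explanation, with neighbours $a,b$ on the cycle. In $\mathcal D$, hidden paths in $M(\varnothing)$ join $w$ to $a$ and to $b$, so every set separating $a$ and $b$ contains $w$. In the 0-explanation, however, they are separated by their observed ancestors, which exclude $w$.

Take the MAG of $\mathcal D$. Replace each bidirected edge by a hidden common parent, and each undirected edge by a common selection child. This gives another explanation (Richardson and Spirtes, 2002, §§4 and 6). Its nodes in $\mathbf A$ have no parents, and its selection nodes correspond to the skeleton edges within $\mathbf A$. By Lemma 3, we can replace these selection nodes by a perfect orientation of those edges. Call the resulting 0-explanation $\mathcal D_1$.

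Suppose $X\notin\mathbf A$. Every arc of the MAG out of a node outside $\mathbf A$ is a causal relation of $\mathcal D$ and ends outside $\mathbf A$. Hence $X\not\Rightarrow Y$ in $\mathcal D_1$, and $\kappa=0$. So assume $X\in\mathbf A$, and choose the orientation so that $X$ has no parents.

Below we *eliminate* a hidden node from a moral graph by deleting it and making its neighbourhood complete. This preserves separation among the other nodes.

*Reducing to $n-2$ children.* Suppose all other observed nodes are children of $X$. If all edges of $\mathcal D_1$ leave $X$, reversing $X\to Y$ shows $\kappa=0$.

Otherwise we may assume there is a hidden node $L$ with exactly two children $a,c$, both observed. For if there is no hidden node, take an edge $a\to c$ with $a\ne X$ earliest in topological order. Then $\mathrm{Fa}(a)=\{X,a\}\subseteq\mathrm{Fa}(c)$. A new hidden parent $L$ of $a,c$ has a complete neighbourhood in every moral graph containing it, so it changes nothing.

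Replace $X\to a$ and $X\to c$ by $X\to L$. Each moral graph keeps its nodes, $L$ keeps its neighbours, and only edges between those neighbours can change. Eliminating $L$ shows that the model is preserved. Now $X$ has at most $n-2$ children.

*Cutting the edges out of $X$.* If $X$ has no children, we are done. Otherwise replace one edge $X\to c$ by $X\leftarrow L_c\to c$, and every other one by $X\to S_c\leftarrow L_c\to c$. Here the $L_c$ are new hidden nodes and the $S_c$ are selection nodes.

If there was one child, $X$ is a leaf and open paths correspond directly. If there were more, consider any moral graph with the $S_c$ deleted. The neighbourhood of $L_c$ is the old family of $c$ when $c$ is present, and $\{X\}$ otherwise. Eliminating all $L_c$ restores the old moral graph, possibly with $X$ as an extra isolated node. The model is again preserved. Now $X$ has no observed descendants, and there are at most $n-3$ selection nodes.

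In Example 1 we can give $X$ a selection child, so the upper bound applies and is attained. For $n=3$ the bound is zero and is attained by the empty graph. □

**Lemma 5**

*Proof.* (1) By (2) and acyclicity, adjacent nodes are joined by an edge of $\mathcal G$ or have a common child in $\mathrm{An}(S)=\mathbf K\cup\mathbf B\cup\{S\}$. The parents of such a child lie in $\mathbf K\cup\mathbf B$.

(2) A node of $\mathbf K$ is an ancestor of $S$, so by the criterion (1) it can be added to any separating set. For $w\in\mathbf T$, the parents of $w$ are pairwise adjacent: those in $\mathbf K$ share a child $S$ or $b_\sigma$, and $t_{\ell,j}$ is a child of $s_{z,j}$ and $p_{\ell,j}$. Two nonadjacent neighbours of $w$ therefore include a child of $w$. Every set separating them then contains $w$.

(3) Apply Lemma 1 to $t_{\sigma,1}\to d_{\sigma,j}\leftarrow t_{\sigma,2}$ and to $t_{\sigma,1}\to d_{\sigma,j}\to y_\sigma$. This gives $d_{\sigma,j}\Rightarrow y_\sigma$. The same argument, with parents $d_{\sigma,1},d_{\sigma,2}$, shows that $y_\sigma$ causes its child in $\mathcal G$. Hence all these nodes cause $Y$.

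Write $t_j=t_{f_i,j}$ and $d=d_{f_i,1}$. Lemma 1 also gives
$$X_i\Rightarrow t_1\vee X_i\Rightarrow t_2\vee X_i\Rightarrow\mathbf S,\qquad t_j\Rightarrow X_i\vee t_j\Rightarrow d\vee t_j\Rightarrow\mathbf S.$$
Transitivity and acyclicity yield $X_i\Rightarrow Y\vee X_i\Rightarrow\mathbf S$. After contraction this is an invariant tail at $X_i$. The arrowhead follows from a collider $X_i\to Y\leftarrow y_\sigma$.

The final assertion is Lemma 3 with $\mathbf V=\mathbf O\setminus\mathbf P$. In both DAGs, the pairs in condition 3 are those within $\mathbf K$ and the edges of $\mathcal G$ within $\mathbf V$. Condition 4 holds for $\mathcal G$ by the argument for item 2, and the ordinary DAG is perfect on $\mathbf V$. □

**Lemma 6**

*Proof.* It suffices to treat the uncontracted versions, since we can hide $\mathbf R$ afterwards. Make a list of pairs $(u_1,v_1),\dots,(u_h,v_h)$ in four stages:

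1. all pairs $(p_{\ell,j},q_{\ell,j})$;
2. all pairs $(s_{z,j},t_{\ell,j})$, where $\ell$ is the true literal of $z$;
3. for each true gate $\sigma$ in circuit order, all pairs $(g_{\rho,j},t_{\sigma,j})$, for one chosen implication $\rho$ of $\sigma$ with true premises;
4. the pairs $(X_i,o_i)$ with $i\in I$.

The $u_a$ are distinct nodes of $\mathbf K$, which we call *listed*. The list has the following property:

> (∗) If $u_a\to v$ in $\mathcal G$ and $v\in\mathbf T\cup\mathbf R$, then $\{u_a,v\}\subseteq\mathrm{Fa}_{\mathcal G}(v_b)$ for some $b\le a$.

For the nodes $p$ and $s$, the families from stage 1 suffice. Any other listed node reads only true signals, whose nodes $t$ occur earlier in the list. Its one remaining child in $\mathbf T\cup\mathbf R$ is $v_a$.

Form $\mathcal D$ from $\mathcal G$ by deleting all edges from listed nodes into $\mathbf T\cup\mathbf R$, and giving $u_a$ the parents
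$$\mathrm{Fa}_{\mathcal G}(v_a)\setminus\{u_1,\dots,u_a\}.$$
This graph is acyclic. A topological order takes the unlisted nodes of $\mathbf K$, then $\mathbf T\cup\mathbf R$, then $u_h,\dots,u_1$, and then $\mathbf B$, $\mathbf P$ and $S$.

Apply Lemma 3 with $\mathbf V=\mathbf O\setminus\mathbf P$. Conditions 1 and 2 are immediate. All of $\mathbf K\cup\mathbf B$ remains in $\mathrm{An}(S)$, so condition 4 concerns only $\mathbf T\cup\mathbf R$. It holds in $\mathcal G$ as in Lemma 5. In $\mathcal D$, each $q$ or $o$ has at most one parent, and the parents of $t_{\sigma,j}$ still share the child $S$ or $b_\sigma$.

For condition 3, each relevant family of $\mathcal D$ is contained in one of $\mathcal G$. Conversely, the families of $\mathbf B\cup\{S\}$ are unchanged, and nodes of $\mathbf K$ have no parents in $\mathcal G$. So consider a pair in $\mathrm{Fa}_{\mathcal G}(v)$ with $v\in\mathbf T\cup\mathbf R$. If both members lie in $\mathbf K$, they still share a child in $\mathbf B\cup\{S\}$. Otherwise the pair is an edge of $\mathcal G$. That edge is retained, or by (∗) lies in some $\mathrm{Fa}_{\mathcal D}(u_b)$.

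Thus $\mathcal D$ is a 1-explanation. All descendants of listed nodes are listed or lie in $\mathbf B\cup\{S\}$, so $X_i\not\Rightarrow Y$ for $i\in I$. Every other $X_i$ keeps its path through $o_i$. □

**Lemma 7**

*Proof.* Order the explanation topologically, with $\mathrm{An}(Y)$ first and the selection nodes last. Take the sets $C(w)$ of Lemma 2. Call an observed node *late* if it comes after $Y$. Then $X_i\not\Rightarrow Y$ means that $X_i$ is late. By Lemma 5, no node of $\mathbf P$ is late, and $C(w)$ is a clique for $w\in\mathbf K\cup\mathbf T\cup\mathbf S$. Below, parents and children refer to $\mathcal G$.

*No node of $\mathbf T$ is late.* Suppose the last node $v$ of $\mathbf T$ is late, with $v\in\mathbf T_\sigma$. An observed node covering $\{v,d_{\sigma,j}\}$ is no earlier than $v$ and is adjacent to $d_{\sigma,j}$. It therefore lies in $\mathbf T$, and equals $v$. So these $r$ pairs are covered by the cliques of $v$ and of the selection nodes. The $d_{\sigma,j}$ are pairwise nonadjacent, giving $r\le k+1$, a contradiction.

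*The assignment.* Nodes in different slots are nonadjacent, so a clique meets at most one slot. We can therefore fix a set $J$ of three columns whose slots meet no clique of a selection node. Lemma 2 and the previous paragraph give:

> (∗∗) Let $u\in\mathbf K$ be late, with a child $v$ in a slot whose column is in $J$. Then $\{u,v\}$ is covered by a parent $w\in\mathbf K$ of $v$ with $w\succeq u$.

Call a literal $\ell$ of $z$ *chosen* if $C(s_{z,j})$ meets the slot $(\ell,j)$ for at least two $j\in J$. Since $|J|=3$, the literals $z$ and $\neg z$ cannot both be chosen. Let $\alpha$ make every chosen literal true.

*Late nodes read only true signals.* Suppose not, and let $u$ be the last late node that reads a false signal, say $\sigma$. For $j\in J$, let $w_j$ cover $\{u,t_{\sigma,j}\}$ as in (∗∗). The three nodes $w_j$ are distinct, because their cliques meet different slots. Hence $w_j\succ u$ for at least two values of $j$.

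Fix such a $j$. By the choice of $u$, the node $w_j$ reads no false signal, so it does not read $\sigma$. Nor is it $g_{\rho,j}$ for an implication concluding $\sigma$, since the premises of $\rho$, and hence $\sigma$, would then be true. The only other parents of $t_{\sigma,j}$ occur when $\sigma$ is a literal of some $z$. They are $s_{z,j}$ and $p_{\sigma,j}$.

If $w_j=s_{z,j}$, its clique meets the slot $(\sigma,j)$. If $w_j=p_{\sigma,j}$, apply (∗∗) to $\{p_{\sigma,j},q_{\sigma,j}\}$. This pair is covered by $p_{\sigma,j}$ or $s_{z,j}$. The clique of $p_{\sigma,j}$ contains $u$, which is not adjacent to $q_{\sigma,j}$. So $s_{z,j}$ covers the pair, and again its clique meets the slot.

This holds in two columns of $J$. Thus $\sigma$ is chosen and therefore true, a contradiction. In particular, $f_i(\alpha)=1$ for every late $X_i$. □

**Theorem 1**

*Proof.* Use variables $z_1,\dots,z_m$. Let $f_i$ be true when $z_i=1$ and $\{a:z_a=0\}\in\mathcal F$. Moving negations to the inputs gives a circuit of our form with size $O(m+c)$. Take the ordinary DAG of the dense construction.

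By Lemmas 6 and 7, the possible sets $I=\{i:X_i\not\Rightarrow Y\}$ are exactly the subsets of sets $\{i:f_i(\alpha)=1\}$. Since $\mathcal F$ is nonempty and closed under supersets, these are exactly the sets whose complements lie in $\mathcal F$. □

**Theorem 2**

*Proof.* Rule systems are simultaneous inflationary fixed-point definitions. On finite structures, such definitions are expressible in the finite-variable infinitary logic $L^\omega_{\infty\omega}$, which is closed under first-order interpretations (Ebbinghaus and Flum, 1999). Dawar (1998) proved that no sentence of this logic defines the 3-colourable finite graphs.

Given a graph $\Gamma$ with at least two vertices, introduce a variable $z_{v,\gamma}$ for each vertex $v$ and colour $\gamma\in\{1,2,3\}$. Use a gate $z_{v,1}\vee z_{v,2}\vee z_{v,3}$ for each vertex, and a gate $\neg z_{u,\gamma}\vee\neg z_{v,\gamma}$ for each ordered edge $(u,v)$ and colour. The single output is the AND of these gates. Let $\mathcal G$ be the dense contracted construction, with $X=X_1$.

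If $\Gamma$ is 3-colourable, $X\Rightarrow Y$ is not 1-identifiable, by Lemma 6. Otherwise it is $k$-identifiable, by Lemma 7. A rule system as in the theorem would thus decide 3-colourability. It remains to show that its input has a first-order interpretation in $\Gamma$.

Each node of $\mathcal G$ is named by at most two vertices of $\Gamma$ and a tag from a finite set depending only on $k$. Its existence and its edges are determined by tags, equalities and adjacency in $\Gamma$. So $\mathcal G$, with its node types and with $X,Y$ distinguished, has such an interpretation. We now define the three kinds of input from $\mathcal G$. Put $\mathbf V=\mathbf K\cup\mathbf T$.

*The PAG.* The skeleton on $\mathbf V$ is connected and chordal. By Lemma 3, every perfect orientation of it gives a 0-explanation. So all marks within $\mathbf V$ are circles.

Every other edge is an invariant arc directed as in $\mathcal G$. For edges into a node $y_\sigma$ or $Y$, this follows from the proof of Lemma 5. For $v\to d_{\sigma,j}$, choose $v'\in\mathbf T_\sigma$ in another column. The collider $v\to d_{\sigma,j}\leftarrow v'$ gives the arrowhead. A shortest path from $v$ to $v'$ with interior in $\mathbf K$ closes with $d_{\sigma,j}$ to a chordless cycle. By Lemma 1, applied to the ordinary DAG, each other node of the cycle causes a neighbour on it or $\mathbf S$. Starting at $v$ and using acyclicity gives $v\Rightarrow d_{\sigma,j}\vee v\Rightarrow\mathbf S$, which is the tail.

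*Negative statements.* A perfect orientation can make any $w\in\mathbf V$ a parentless ancestor of all other observed nodes, and we can then give it a selection child. So no nontrivial negative statement about the effects of $w$ is valid.

For $w\in\mathbf P$, Lemma 1 gives $w\not\Rightarrow\mathbf S$. Consecutive observed nodes on a directed path of an explanation are adjacent, so a path from $w$ must follow the invariant arcs. Hence $w\not\Rightarrow a$ is valid exactly when it holds in $\mathcal G$. Directed paths in $\mathcal G$ have length at most five, so this is a first-order condition.

*Minimal separating sets.* By (1), these are the minimal $a$–$b$ separators of $H=M(\{a,b\})-S$. The graph $H$ is first-order definable from $a,b$, again because directed paths have bounded length.

A node $w$ belongs to a minimal separator exactly when it is interior to a chordless $a$–$b$ path of $H$. In one direction, take a shortest path avoiding the rest of the separator. In the other, $w$ and the nodes off the path form a separator, and every separating subset of it contains $w$.

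Remove from $H$ the clique $\mathbf K$ and, if $Y$ is present, the clique $\mathrm{Fa}(Y)$. Each remaining component belongs to one signal and has at most $3r+1$ nodes. A chordless path meets each clique in at most two nodes, so it has at most $4+5(3r+1)$ nodes. This bound depends only on $k$, and the condition is first-order. □

**Theorem 3**

*Proof.* For membership in coNP, take a $k$-explanation with $X\not\Rightarrow Y$. Its latent projection onto $\mathbf O\cup\mathbf S$ preserves d-separations and causal relations among those nodes, and needs at most one hidden parent per pair (Pearl, 2000, §2.6). It is a witness of polynomial size. Its MAG and that of the input can be computed using (2), and equality of their models can be tested in polynomial time (Ali et al., 2009).

For hardness, write a 3-CNF formula as a one-output circuit of linear size with fan-in and fan-out at most two. Apply a contracted construction, with $X=X_1$. By Lemmas 5–7, $X\to Y$ is an invariant arc, and
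$$\kappa(X,Y)=1\text{ if the formula is satisfiable},\qquad\kappa(X,Y)>k\text{ otherwise}.$$

The ordinary DAG of the dense version gives case 1. In the sparse version, each $\mathbf T_\sigma$ has $O(r)$ nodes and $O(r)$ parents, and each node of $\mathbf K$ has children in at most three such sets. The skeleton therefore has degree $O(k)$, which gives case 2.

Both versions have $n\le ckN$ for an absolute integer constant $c$. For fixed $k$, time $2^{o(n)}$ would decide 3-SAT in time subexponential in the number of variables and clauses. This contradicts the exponential time hypothesis (Impagliazzo et al., 2001).

Finally, we may assume $\varepsilon<1$. Use the dense construction with $k=(cN)^{\lceil1/\varepsilon\rceil}$. It has polynomial size and $n\le k^{1+\varepsilon}$, so $k\ge n^{1-\varepsilon}$. □
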